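# Which roots of stochastic approximation can be stabilized by delay alone?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study constant step-size stochastic approximation in which different parts of the update arrive with different random delays. We ask which roots become stable for some choice of the delay distributions, when no gain may be changed. If each delay acts on a scalar channel, such as one component of the function, we give a necessary and sufficient condition: the limiting delay-differential equation can be made exponentially stable if and only if its *real* nonnegative characteristic roots can be avoided. This is equivalent to a finite-dimensional condition on the Jacobian. In particular, delays can stabilize every Jacobian with no eigenvalue in $[0,\infty)$. The statement is false when the whole update shares one delay. With one delay per link, we show that for almost every sign pattern the only obstruction is the sign of the determinant.**

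***Index Terms*— stochastic approximation; time-delay systems; stabilization by delay; strong stabilization**

## I. Introduction

Let $f\colon\mathbb R^p\to\mathbb R^p$ be a function that can only be evaluated with noise, and suppose that $f(0)=0$. Constant step-size stochastic approximation looks for this root through the iteration

$$\theta_{n+1}=\theta_n+\alpha\big[f(\theta_n)+\xi_{n+1}\big].\tag{1}$$

For small $\alpha$, the root attracts the iterates if the Jacobian $A=Df(0)$ is Hurwitz, and it is unstable if $A$ has an eigenvalue with positive real part [1].

In distributed implementations the evaluations are stale, and different parts of the update have different ages. The classical model [2] is

$$\theta^i_{n+1}=\theta^i_n+\alpha\Big[f_i\big(\theta^1_{n-d^{i1}_n},\dots,\theta^p_{n-d^{ip}_n}\big)+\xi^i_{n+1}\Big],\qquad 1\le i\le p.\tag{2}$$

Mahajan, Niculescu and Vidyasagar [3] showed that delays of order $1/\alpha$ lead to a delay-differential equation (DDE), and observed that a longer delay can restore stability. Their example uses an additional matrix gain, and its root is already stable without delay. This raises a question: *which unstable roots can be made stable by staleness and nothing else?*

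We make two contributions. First, we answer the question whenever each delay acts on a rank-one part of $A$. Real characteristic roots are then the only obstruction, and every purely oscillatory instability can be removed. The rank-one hypothesis cannot be dropped. Second, we make the criterion explicit for planar systems with one delay per component, and for almost all sign patterns with one delay per link.

Earlier work on stabilization by delay mostly lets the designer choose gains. Examples are oscillators [4], chains of integrators [5], and difference feedback [6], where the sign of $\det(-A)$ appears as the *odd-number limitation*. The influence of the delay distribution has been studied for scalar equations [7] and near a Hopf bifurcation [8]. Stability for *all* delays is characterized in [9], [10]. We are not aware of an earlier characterization of stability for *some* delay distributions.

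The closest result is the theorem of Youla, Bongiorno and Lu [11]: the existence of a stable stabilizing controller depends only on the real unstable poles and zeros of the plant. Their controller may have an impulse response of either sign. Ours must consist of probability distributions, one per channel, and this is the main difficulty. We borrow from that theory the use of exponentials to build zero-free functions [12]. We also use separation of time scales, as Fisher and Fuller [13] did for diagonal gains.

Sec. II presents the model and an example. Sec. III proves the characterization and transfers it to the iterates. Sec. IV gives the explicit criteria, and Sec. V concludes.

## II. A Motivating Example and Background

Partition the pairs $(i,j)$ into $N$ *channels*, where all pairs in channel $\ell$ share the delay $d_n^\ell$. Write $A=\sum_\ell A_\ell$, where $A_\ell$ keeps the entries of $A$ in channel $\ell$ and is zero elsewhere. Three cases are of interest:

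- a *common delay*, where $N=1$;
- *component delays*, where the channels are the rows, so each $f_i$ is reported with its own delay;
- *link delays*, where each pair $(i,j)$ is a channel.

In the last two cases, $\operatorname{rank}A_\ell\le1$.

Following the scaling of [3], we take $d^\ell_n=\lfloor\tau^\ell_n/\alpha\rfloor$. The distribution $\mu_\ell$ of $\tau_n^\ell$ is a *delay law*, meaning a compactly supported probability measure on $[0,\infty)$. The linearized DDE is

$$\dot\theta(t)=\sum_{\ell}A_\ell\int\theta(t-s)\,\mu_\ell(ds).\tag{3}$$

Writing $\hat\mu(\lambda)=\int e^{-\lambda s}\mu(ds)$, its characteristic function is

$$\Delta(\lambda)=\det\Big(\lambda I-\sum_\ell\hat\mu_\ell(\lambda)A_\ell\Big).$$

Equation (3) is exponentially stable if and only if $\Delta$ has no zero in $\operatorname{Re}\lambda\ge0$ [14]. We call $A$ *delay-stabilizable* if this holds for some delay laws.

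**Example 1** Let

$$A=\begin{bmatrix}1&-\varepsilon\\ \varepsilon&1\end{bmatrix},\qquad 0<\varepsilon<0.45 .$$

The eigenvalues are $1\pm i\varepsilon$. Giving the two components different positive step sizes does not help, because the trace stays positive. By the next proposition, a common delay does not help either. Nevertheless, Theorem 1 shows that component delays stabilize $A$, however small $\varepsilon$ is.

**Proposition 1** *If a common delay stabilizes $A$, then every eigenvalue $a$ of $A$ satisfies*

$$\operatorname{Re}a\le K|\operatorname{Im}a|,\qquad K=\Gamma(1/4)^4/(8\pi^2)=2.188\ldots$$

PROOF We use a Landau-type argument, familiar from simultaneous stabilization [15]. Suppose $\operatorname{Re}a>0$ and put $w=1/a$. The function $h(\lambda)=\hat\mu(\lambda)/\lambda$ omits $w$ and $\bar w$ on $\operatorname{Re}\lambda>0$. On the positive axis it decreases from $\infty$ to $0$, so $h(x)=\operatorname{Re}w$ for some $x>0$. In particular $w$ is not real. Since $\hat\mu$ is nonincreasing, $x|h'(x)|\ge h(x)$.

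The hyperbolic metric of curvature $-1$ on $\mathbb C\setminus\{0,1\}$ has density $1/(2K)$ at $-1$ [16]. By a Möbius change of variable, that of $\mathbb C\setminus\{w,\bar w\}$ has density $1/(K|\operatorname{Im}w|)$ at $\operatorname{Re}w$. The Schwarz–Pick lemma gives $x|h'(x)|\le K|\operatorname{Im}w|$. Hence $\operatorname{Re}w\le K|\operatorname{Im}w|$, which is the claim. ∎

## III. Stabilization by Delays on Scalar Channels

### A. The characteristic equation

If every $A_\ell$ has rank at most one, the polynomial

$$P(x)=\det\Big(I-\sum_\ell x_\ell A_\ell\Big)\tag{4}$$

is affine in each variable. This is the only structure we need. For now, let $P$ be any real polynomial of degree $q\ge1$ that is affine in each variable and satisfies $P(0)=1$. We use the following notation.

- $H(\lambda,m)=\lambda^qP(m/\lambda)$, a homogeneous polynomial, and $\mathbf 1=(1,\dots,1)$.
- A *ramp* is a continuous path $x\colon[0,\infty)\to[0,\infty)^N$ with nondecreasing coordinates, such that $x(0)=0$ and $x(s)=s\mathbf 1$ for large $s$.
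- For $\sigma\ge0$, a tuple $\mu=(\mu_\ell)$ of finite, nonnegative, compactly supported measures on $[0,\infty)$ is *$\sigma$-stable* if $H(\lambda,\hat\mu(\lambda))\ne0$ on $\operatorname{Re}\lambda\ge\sigma$. The total masses need not be one.
- $\mathcal C_\delta$ is the open convex cone of real points $(\lambda,m)$ such that $|\lambda|<\delta r$ and $\|m-r\mathbf 1\|_\infty<\delta r$ for some $r>0$.

**Remark 1** For bounded $m$, we have $H(\lambda,m)=\lambda^q+O(|\lambda|^{q-1})$ as $\lambda\to\infty$. A bound on $\hat\mu$ in a half-plane therefore bounds the zeros there. Consequently, $\sigma$-stability survives perturbations whose transforms are uniformly bounded and tend to zero locally uniformly on $\operatorname{Re}\lambda\ge\sigma$.

**Remark 2** Suppose $H(0,\mathbf 1)\neq0$, and $P\ne0$ along a continuous nondecreasing path with $x(0)=0$ and $x(s)/s\to\mathbf 1$. Then $P>0$ along some ramp. Indeed, $P(x(s))>0$ by continuity, so $H(0,\mathbf 1)>0$ and $H>0$ on some $\mathcal C_\delta$. For large $s$ this cone contains $(1,x(s))$ and $(1,2s\mathbf 1)$. Join $x(s)$ to $2s\mathbf 1$ by a segment, continue along the diagonal, and reparametrize.

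The first lemma shows that widely spread delays can follow any monotone real path without creating complex zeros.

**Lemma 1** *Let $\mu$ be $\sigma$-stable. Let $m(s)$, $s\in[0,1]$, be a continuous path with nondecreasing coordinates such that $m(0)=\hat\mu(\sigma)$ and $H(\sigma,m(s))\ne0$. Then there is a $\sigma$-stable $\mu'\ge\mu$ whose transform at $\sigma$ is $m(1)$. If the path is parallel to $\mathbf 1$, all components of $\mu'-\mu$ can be taken equal.*

PROOF Choose $\varepsilon>0$ such that $H(\sigma,m(s)+w)\ne0$ for all $s$ and all $w\in\mathbb C^N$ with $\|w\|\le\varepsilon$. After subdividing the path, it suffices to realize one increment $v\ge0$ with $\|v\|\le\varepsilon$.

Let $\kappa_T$ have density $e^{\sigma t}/T$ on $[0,T]$. Then $\hat\kappa_T(\sigma)=1$ and

$$|\hat\kappa_T(\lambda)|\le\min\Big\{1,\frac{2}{T|\lambda-\sigma|}\Big\},\qquad\operatorname{Re}\lambda\ge\sigma .$$

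Suppose that $\mu+v\kappa_T$ fails to be $\sigma$-stable along a sequence $T\to\infty$, with zeros $\lambda_T$. These are bounded by Remark 1. Along a subsequence, $\lambda_T\to\lambda_*$ and $\hat\kappa_T(\lambda_T)\to z$ with $|z|\le1$, so $H(\lambda_*,\hat\mu(\lambda_*)+zv)=0$. If $\lambda_*\ne\sigma$, then $z=0$, contradicting the $\sigma$-stability of $\mu$. If $\lambda_*=\sigma$, this contradicts the choice of $\varepsilon$. ∎

**Lemma 2** *Suppose $\mu$ is $0$-stable, and $\hat\mu(0)$ and $\mathbf 1$ lie in the same connected component of $\{m\ge0:H(0,m)>0\}$. Then there is a $0$-stable tuple of finitely supported probability measures.*

PROOF The set is relatively open in the orthant, so it contains a polygonal path $m(s)$, $s\in[0,1]$, from $\hat\mu(0)$ to $\mathbf 1$. For small $\varepsilon>0$, go straight from $m(0)$ to $m(0)+\varepsilon\mathbf 1$, and then follow $e^{Cs}(m(s)+\varepsilon\mathbf 1)$. This path is nondecreasing for large $C$, and $H(0,\cdot)>0$ along it by homogeneity.

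Lemma 1 gives a $0$-stable tuple $\nu$ whose masses all equal some $R>0$. The probability measures with transforms $\hat\nu_\ell(R\lambda)/R$ are $0$-stable, again by homogeneity. By Remark 1 they can be rounded to a fine grid. ∎

The next lemma is the central step. It removes nonreal zeros using a *nonnegative* measure.

**Lemma 3** *Let $U,V$ be entire and real on $\mathbb R$, with $U=\lambda^q+O(|\lambda|^{q-1})$ and $V=O(|\lambda|^{q-1})$ as $\lambda\to\infty$ in $\operatorname{Re}\lambda\ge-1$. Suppose that*

1. *$U$ has no zero in $\operatorname{Re}\lambda\ge1$;*
2. *$U$ and $V$ are positive on $[0,1]$;*
3. *$U$ and $V$ have no common zero in $\operatorname{Re}\lambda\ge0$.*

*Then there is a finite, compactly supported measure $\nu\ge0$ on $[0,\infty)$ such that $U+\hat\nu V$ has no zero in $\operatorname{Re}\lambda\ge0$.*

PROOF Let $z_1,\dots,z_J$ be the zeros of $U$ in $\operatorname{Re}\lambda\ge0$, listed with multiplicity. They form nonreal conjugate pairs. Fix $\sigma\in(0,1)$ larger than their real parts. Fix $\beta\in(0,1/4)$ such that $U$ has no other zero in $\operatorname{Re}\lambda\ge-3\beta$ and $V>0$ on $[-3\beta,1]$. Put

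$$\psi(\lambda)=\frac{V(\lambda)}{(\lambda+1)^q},\qquad\varphi(z)=\frac{e^z-1}{z}=\int_0^1e^{sz}\,ds .$$

*Step 1: a small signed solution.* Join $-3\beta$ to each $z_j$ by a polygonal arc $\Gamma_j$ in the strip $-1<\operatorname{Re}\lambda<\sigma$ that avoids the zeros of $V$. Use conjugate arcs for conjugate zeros. Define

$$\gamma(t)=\sum_j\int_{\Gamma_j}\frac{e^{zt}}{\psi(z)}\,dz,\qquad\hat\gamma(\lambda)=\sum_j\int_{\Gamma_j}\frac{dz}{\psi(z)(\lambda-z)} .$$

The function $\gamma$ is real, and the second formula continues its Laplace transform to the complement of the arcs. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For large $T$, set

$$g(\lambda)=\hat\gamma(\lambda)-\int_0^\infty\chi(t/T)\gamma(t)e^{-\lambda t}\,dt .$$

The functions $\gamma,\gamma',\gamma''$ are $O(e^{\sigma_0t})$ for some $\sigma_0<\sigma$. Two integrations by parts give

$$|g(\lambda)|\le\varepsilon_T|\lambda|^{-2}\quad\text{on }\operatorname{Re}\lambda\ge\sigma,\qquad\text{where }\varepsilon_T\to0\text{ as }T\to\infty.\tag{5}$$

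For fixed $T$, both terms of $g$ equal $\gamma(0)/\lambda+O(|\lambda|^{-2})$ as $\lambda\to\infty$ in $\operatorname{Re}\lambda\ge-1$. Thus $g=O(|\lambda|^{-2})$ there too.

The quotient $(\psi(\lambda)-\psi(z))/(\lambda-z)$ has no singularity at $\lambda=z$. Hence $\psi g$ differs from $\sum_j\int_{\Gamma_j}dz/(\lambda-z)$ by a function holomorphic in $\operatorname{Re}\lambda>-1$. The exponential of this sum is $\prod_j(\lambda+3\beta)/(\lambda-z_j)$. It follows that

$$E:=Ue^{\psi g}$$

extends to a zero-free holomorphic function on $\operatorname{Re}\lambda>-3\beta$. It is positive on $(-3\beta,\infty)$.

Now consider

$$\frac{E-U}{V}=\frac{U}{(\lambda+1)^q}\,g\,\varphi(\psi g).$$

In $\operatorname{Re}\lambda>-3\beta$, the left side is holomorphic near the arcs and the right side is holomorphic off them. The function is $O(|\lambda|^{-2})$ at infinity. Invert the Laplace transform on the lines $\operatorname{Re}\lambda=\sigma$ and $\operatorname{Re}\lambda=-2\beta$. This gives a real continuous function $\nu_0$ on $[0,\infty)$ with

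$$U+\hat\nu_0V=E,\qquad|\nu_0(t)|\le C\varepsilon_Te^{\sigma t},\qquad|\nu_0(t)|\le C_Te^{-2\beta t}.\tag{6}$$

Here and below, $C$ does not depend on $T$.

*Step 2: a positive envelope.* The function $h=V/E$ is holomorphic and $O(1/|\lambda|)$ on $\operatorname{Re}\lambda\ge-2\beta$, and positive on $[-\beta,1]$. By the Paley–Wiener theorem, $h=\hat w$ for a real function $w$ with $e^{2\beta t}w\in L^2(0,\infty)$.

By (5), $\|e^{-\sigma t}w\|_{L^2}\le C$, and $h(1)\to V(1)/U(1)>0$ as $T\to\infty$. The Cauchy–Schwarz inequality then gives $M$ and $t_0$, *independent of large $T$*, such that

$$\int_0^\infty e^{-s}|w(s)|\,ds\le M,\qquad\int_0^te^{-s}w(s)\,ds>0\quad\text{for }t\ge t_0.\tag{7}$$

Choose $c>0$ with $cMt_0e^{2t_0}\le\log(3/2)$. Then fix $T$ so large that $|\nu_0(t)|\le ce^t/2$ for all $t$.

For $L>t_0$, let $\rho$ equal $1$ on $[0,L]$, decrease linearly to $-\beta$ on $[L,2L]$, and equal $-\beta$ afterwards. Define the integrable function

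$$k(t)=c\exp\int_0^t\rho(s)\,ds .$$

It satisfies

$$k(t-s)\le e^{\beta s}k(t),\qquad0\le s\le t.\tag{8}$$

We have $k(t)=ce^t$ for $t\le L$, and $k(t)\ge ce^{L-\beta t}$ for $t\ge L$. By (6), $|\nu_0|\le k/2$ everywhere once $L$ is large.

We claim that $w*k\ge0$ on $[t_0,\infty)$ for large $L$. On $[t_0,L]$ this follows from (7). For $t\ge L$,

$$\frac{(w*k)(t)}{k(t)}=\int_0^tw(s)\exp\Big(-\int_{t-s}^t\rho\Big)ds=h(\rho(t))+o(1)$$

uniformly in $t$ as $L\to\infty$. This holds because $|\rho'|\le2/L$ and the integrand is dominated by the integrable function $|w(s)|e^{\beta s}$. Since $h$ has a positive minimum on $[-\beta,1]$, the claim follows.

Fix such an $L$, and split $w*k=u-r$ into positive and negative parts. Then $r$ is supported in $[0,t_0]$ and bounded by $cMe^{t_0}$, so

$$\int_0^\infty e^{\beta s}r(s)\,ds\le\log(3/2).\tag{9}$$

*Step 3: exponentiation.* For an integrable function $v$, write $\operatorname{Exp}(v)=\delta_0+\sum_{n\ge1}v^{*n}/n!$. Define the integrable function

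$$\nu=\nu_0+\int_0^1k*\operatorname{Exp}(s\,w*k)\,ds .$$

By (8) and (9), $k*r^{*n}\le(\log\frac32)^nk$. Therefore $k*\operatorname{Exp}(-sr)\ge k/2$ for $s\in[0,1]$. Convolution with $\operatorname{Exp}(su)\ge\delta_0$ preserves this lower bound. Hence $\nu\ge\nu_0+k/2\ge0$.

Finally, on $\operatorname{Re}\lambda\ge0$,

$$U+\hat\nu V=E+V\hat k\,\varphi(h\hat k)=E\,e^{h\hat k}\ne0 .$$

The modulus of this function is at least a positive multiple of $(1+|\lambda|)^q$. It therefore remains zero-free when $\nu$ is truncated to a long enough interval. ∎

We can now state the main result.

**Theorem 1** *Suppose $\operatorname{rank}A_\ell\le1$ for all $\ell$. The following are equivalent.*

*(a) $A$ is delay-stabilizable.*

*(b) For some delay laws, $\Delta$ has no zero in the real interval $[0,\infty)$.*

*(c) $A$ is invertible, and $\det(I-\sum_\ell x_\ell A_\ell)>0$ along some ramp.*

*When these hold, the stabilizing laws can be chosen with finite support.*

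PROOF Clearly (a) implies (b). Under (b), $\det(-A)=\Delta(0)\ne0$, so the polynomial (4) has degree $p$ and $H(0,\mathbf 1)\ne0$. The path $x(s)=s\hat\mu(1/s)$, with $x(0)=0$, is nondecreasing. It satisfies $x(s)/s\to\mathbf 1$ and $P(x(s))=s^p\Delta(1/s)\neq0$. Remark 2 gives (c).

Assume (c). Factor $P$ into irreducible real polynomials equal to $1$ at the origin. Degrees in each variable add, so the factors involve disjoint sets of variables and are affine in each. Every factor is positive along the ramp, and its homogenization is nonzero, hence positive, at $(0,\mathbf 1)$. We may treat the factors separately, so assume that $P$ is irreducible of degree $q$.

Euler's identity gives $\sum_\ell\partial_{m_\ell}H(0,\mathbf 1)=qH(0,\mathbf 1)>0$. After relabeling, $G=\partial_{m_1}H$ is positive at $(0,\mathbf 1)$. Fix $\delta$ such that $H$ and $G$ are positive on $\mathcal C_\delta$.

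*Step 1: follow the ramp.* The zero tuple is $1$-stable, and $H(1,\cdot)=P$. Lemma 1 gives a $1$-stable tuple $\mu^0$ with $\hat\mu^0(1)$ on the final, diagonal part of the ramp. Applying the lemma again along the diagonal gives a $1$-stable tuple $\mu=\mu^0+\kappa\mathbf 1$, with $\hat\kappa(1)$ as large as we like.

For $\lambda\in[0,1]$ we have $\hat\kappa(\lambda)\ge\hat\kappa(1)$ and $0\le\hat\mu^0(\lambda)\le\hat\mu^0(0)$. We can thus arrange that

$$(\lambda,\hat\mu(\lambda))\in\mathcal C_\delta,\qquad0\le\lambda\le1.\tag{10}$$

The functions $U(\lambda)=H(\lambda,\hat\mu(\lambda))$ and $V(\lambda)=G(\lambda,\hat\mu(\lambda))$ then satisfy all hypotheses of Lemma 3, except possibly the third.

*Step 2: remove common zeros.* Replace $\mu$ by $\mu+a\delta_0+b\delta_\tau$, with $a,b\in(0,1)^N$. The zeros of $U$ in $\operatorname{Re}\lambda\ge0$ lie in a disc $|\lambda|<R$ that does not depend on $a,b,\tau$. Take $\tau=1/R$ and $\Omega=\{|\lambda|<R,\ \operatorname{Im}\lambda\ne0\}$. On $\Omega$ the number $e^{-\lambda\tau}$ is not real, so

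$$(\lambda,a,b)\mapsto\Big(\lambda,\frac{\hat\mu(\lambda)+a+be^{-\lambda\tau}}{\lambda}\Big)$$

is a diffeomorphism from $\Omega\times\mathbb R^{2N}$ onto $\Omega\times\mathbb C^N$.

Since $P$ is irreducible and $\partial_1P\ne0$, these two polynomials are coprime over $\mathbb R$, and hence over $\mathbb C$. Their common zero set $Z\subset\mathbb C^N$ is a finite, possibly empty, union of manifolds of real dimension at most $2N-4$. The preimage of $\Omega\times Z$ has dimension at most $2N-2$, so its projection to the $(a,b)$-space has measure zero.

Choose $(a,b)$ outside this projection, and small enough to preserve $1$-stability and (10). As $U$ has no zero in $[0,\infty)$, the third hypothesis now holds.

*Step 3: remove the remaining zeros and normalize.* Add the measure $\nu$ of Lemma 3 to $\mu_1$. Since $H$ is affine in $m_1$, this replaces $U$ by $U+\hat\nu V$, so the new tuple is $0$-stable.

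Its mass vector is $m+\hat\nu(0)e_1$, where $m=\hat\mu(0)$ and $e_1$ is the first coordinate vector. By (10),

$$H(0,m+te_1)=H(0,m)+tG(0,m)>0\qquad\text{for }t\ge0.$$

The segment from $(0,m)$ to $(0,\mathbf 1)$ lies in $\mathcal C_\delta$. Lemma 2 therefore applies and gives (a). ∎

In Example 1, condition (b) holds with zero delays. Component delays therefore stabilize that matrix, while Proposition 1 shows that Theorem 1 fails for a channel of rank two.

### B. The stochastic iterates

Fix delay laws supported in $[0,\bar\tau]$ with $\bar\tau>0$. Put $D=\lfloor\bar\tau/\alpha\rfloor$ and let $\theta_{-D},\dots,\theta_0$ be deterministic. We assume the following, relative to a filtration $\{\mathcal F_n\}$.

(A1) $f$ is measurable, $f(0)=0$, and $f$ is differentiable at $0$ with Jacobian $A$.

(A2) The vector $(\tau_n^\ell)_\ell$ is $\mathcal F_{n+1}$-measurable, is independent of $\mathcal F_n$, and has marginals $\mu_\ell$.

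(A3) $\{\xi_n\}$ is a martingale difference sequence with $\mathbb E[\|\xi_{n+1}\|^2\mid\mathcal F_n]\le C_\xi(1+\|\theta_n\|^2)$.

No a priori bound on the iterates is assumed.

**Theorem 2** *Suppose the delay laws make (3) exponentially stable. Then the following hold for all small $\alpha$, with positive constants $c,C,r_0$ independent of $\alpha$.*

*(i) If $f$ is linear, then $\limsup_n\mathbb E\|\theta_n\|^2\le C\alpha$.*

*(ii) If the noise is bounded by a fixed constant, $0<r\le r_0$, and $\max_{k\le0}\|\theta_k\|\le cr$, then*

$$\mathbb P\Big(\max_{k\le n}\|\theta_k\|>r\Big)\le2pn\,e^{-cr^2/\alpha}.$$

*Conversely, suppose $f$ is linear and condition (c) of Theorem 1 fails. Then, for all delay laws and all $\alpha>0$, there are initial data with $\mathbb E\theta_n=z^nv$ for some $z\ge1$ and $v\ne0$.*

PROOF Let $B_k=\sum_\ell\mathbb P(d_n^\ell=k)A_\ell$, and consider

$$y_{n+1}=y_n+\alpha\sum_{k=0}^DB_ky_{n-k}.\tag{11}$$

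Take initial data bounded by $1$ and interpolate linearly, placing $y_n$ at time $n\alpha$. These functions are uniformly bounded and uniformly Lipschitz on bounded subintervals of $[0,\infty)$. Every limit point as $\alpha\to0$ solves (3) for $t\ge\bar\tau$.

By exponential stability, there is an $S$ such that all these limits are bounded by $1/4$ after time $S$. By compactness, for small $\alpha$ every such solution of (11) satisfies $\|y_n\|\le1/2$ when $n\alpha\in[S,S+2\bar\tau]$. Iterating gives

$$\|y_n\|\le C_1e^{-c_1\alpha n}\max_{k\le0}\|y_k\|.\tag{12}$$

Let $Y_n$ be the matrix solution of (11) with $Y_0=I$ and $Y_k=0$ for $k<0$. Let $y_n$ have the same initial data as $\theta_n$. Then

$$\theta_n=y_n+\alpha\sum_{k=0}^{n-1}Y_{n-1-k}(\zeta_{k+1}+R_k),\tag{13}$$

where $R_k$ is the linearization error and

$$\zeta_{k+1}=\xi_{k+1}+\sum_\ell A_\ell\theta_{k-d_k^\ell}-\sum_jB_j\theta_{k-j}$$

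is a martingale difference.

For (i), we have $R_k=0$. Orthogonality, (A2), (A3) and (12) give

$$\mathbb E\|\theta_n\|^2\le\|y_n\|^2+C_2\alpha^2\sum_{k=0}^{n-1}e^{-2c_1\alpha(n-1-k)}\Big(1+\max_{k-D\le j\le k}\mathbb E\|\theta_j\|^2\Big).$$

The coefficients of the last factor sum to at most $C_3\alpha$, which is below $1/2$ for small $\alpha$. The second moments are therefore bounded. Their upper limit $m$ satisfies $m\le C_3\alpha(1+m)$, which proves (i).

For (ii), stop the sums in (13) at the first exit from the ball of radius $r$. Before that time, $\|R_k\|=o(r)$ and $\zeta_{k+1}$ is bounded. By (12), both $y_n$ and the sum involving $R_k$ have norm at most $r/3$ when $c$ and $r_0$ are small. By the Azuma–Hoeffding inequality, for each $n$ the stopped martingale sum exceeds $r/3$ in norm with probability at most $2pe^{-cr^2/\alpha}$. A union bound proves (ii).

For the converse, $\mathbb E\theta_n$ solves (11). This recursion has a nonzero solution $z^nv$ whenever

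$$\det\Big((z-1)I-\alpha\sum_\ell\mathbb E\big[z^{-d_n^\ell}\big]A_\ell\Big)=0 .$$

Suppose there is no real root $z\ge1$. Then $A$ is invertible, and $P\ne0$ along the path $x_\ell(s)=s\,\mathbb E[(1+\alpha/s)^{-d_n^\ell}]$. Remark 2 gives (c), a contradiction. ∎

## IV. Applications

### A. One delay per component

Suppose each $f_i$ is evaluated by a separate device. For finitely supported laws, (3) becomes

$$\dot\theta(t)=\sum_k\Gamma_kA\,\theta(t-\tau_k),$$

where the $\Gamma_k$ are nonnegative diagonal matrices that sum to $I$. This is the delay-block model of [3, Sec. IV], with gains that only average past evaluations.

**Corollary 1** *If $\Lambda A$ has no eigenvalue in $[0,\infty)$ for some positive diagonal matrix $\Lambda$, then component delays stabilize $A$. For $p=2$, they stabilize $A$ if and only if*

$$\det A>0\quad\text{and}\quad\min\{\operatorname{tr}A,\ a_{12}a_{21}\}<0 .$$

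PROOF The matrix $\Lambda A$ satisfies (b) with zero delays, so some laws $\mu_i$ stabilize it. The tuple $(\Lambda_{ii}\mu_i)$ is then $0$-stable for $A$. Since $H(0,m)=\det(-A)\prod_im_i$ and $\det(-A)>0$, Lemma 2 proves the first claim.

Let $p=2$. The condition $\det A>0$ is necessary by (c), so assume it. If $\operatorname{tr}A<0$, then $A$ is Hurwitz. Suppose next that $a_{12}a_{21}<0$. If a diagonal entry is negative, some $\Lambda A$ has negative trace and is Hurwitz. Otherwise we can choose $\Lambda$ so that the discriminant

$$(\Lambda_{11}a_{11}-\Lambda_{22}a_{22})^2+4\Lambda_{11}\Lambda_{22}a_{12}a_{21}$$

is negative, and then $\Lambda A$ has no real eigenvalue.

In the remaining case, $a_{12}a_{21}\ge0$ and $a_{11},a_{22}>0$. Then

$$P=(1-a_{11}x_1)(1-a_{22}x_2)-a_{12}a_{21}x_1x_2$$

is nonpositive where a ramp crosses $x_1=1/a_{11}$, so (c) fails. ∎

### B. One delay per link

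Condition (c) implies $\det(-A)>0$, which is the odd-number limitation. We show that with link delays it is usually sufficient.

Call a matrix without zero entries *exceptional* if all its off-diagonal entries can be made positive by permuting columns and changing the signs of rows and columns. At most $p!\,2^{3p}$ of the $2^{p^2}$ sign patterns are exceptional, a fraction that tends to zero as $p\to\infty$.

Some exceptions are needed. If $A$ has positive off-diagonal entries and a positive eigenvalue, then the Perron eigenvalue of $\sum_\ell x_\ell A_\ell$ passes through $1$ along every ramp, so (c) fails.

**Theorem 3** *Let $p\ge5$. Suppose $A$ has no zero entries and is not exceptional. Then link delays stabilize $A$ if and only if $\det(-A)>0$.*

PROOF Only sufficiency remains. Write $\circ$ for the entrywise product, and put

$$Q(m)=H(0,m)=\det(-A\circ m),\qquad\mathcal P=\{m\in[0,\infty)^{p\times p}:Q(m)>0\}.$$

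By Lemma 2, it suffices to find a $0$-stable tuple with masses in $\mathcal P$ and to show that $\mathcal P$ is connected.

*Step 1: a stable tuple.* Let $s_{ij}=\operatorname{sign}a_{ij}$. We claim that some directed cycle through all $p$ indices has negative sign product.

Suppose not, and put $t_{ij}=s_{ip}s_{pj}s_{ij}$ for distinct $i,j<p$. Inserting $p$ into the arc $i\to j$ of a cycle through $1,\dots,p-1$ multiplies its sign by $t_{ij}$. Hence $t_{ij}=t_{jk}$ for all distinct $i,j,k<p$. As $p-1\ge4$, it follows that $t_{ij}$ depends only on $j$, and then that it is a constant $t$. Multiply each row $i<p$ by $s_{ip}$, each column $j<p$ by $ts_{pj}$, and row $p$ by $t$. All off-diagonal entries become positive, a contradiction.

Let $\Pi$ be the permutation matrix of a negative cycle of length $p$. The characteristic polynomial of $A\circ\Pi$ is $\lambda^p+c$ with $c>0$, so $A\circ\Pi$ is delay-stabilizable by Theorem 1. Use its stabilizing laws on the cycle and zero measures elsewhere. This is a $0$-stable tuple for $A$ with masses $\Pi\in\mathcal P$.

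*Step 2: reduction to two permutations.* Rescaling the coordinates of $m$ does not affect connectedness, so assume $a_{ij}=\pm1$. Since $Q$ is linear in each row of $m$, we can move the rows one at a time, within $\mathcal P$, to coordinate vectors. Thus each component of $\mathcal P$ contains a permutation matrix.

Suppose $\mathcal P$ is disconnected. Choose two permutations in different components that differ in as few rows as possible. After permuting columns and changing row signs, they are the identity and some $\pi$, and $Q(m)=\det(B\circ m)$ with $b_{ii}=1$. The matrix $B$ is not exceptional.

Give the arc $i\to j$ the sign $w_{ij}=-b_{ij}$. A permutation lies in $\mathcal P$ exactly when it has an even number of positive cycles of length at least two. Two permutations in $\mathcal P$ whose quotient is a single cycle are joined by a segment in $\mathcal P$, because only their two terms occur in $Q$ along it.

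Minimality now restricts $\pi$ in three ways.

- It has no negative cycle. Deleting one would give a permutation joined to $\pi$ and closer to the identity.
- It has no cycle of length at least three. Otherwise, shorten that cycle by skipping one vertex. If the shorter cycle is positive, substituting it into $\pi$ gives a permutation joined to $\pi$ and closer to the identity. If it is negative, it is by itself a permutation joined to the identity and closer to $\pi$.
- It has exactly two transpositions. If there were more, the product of two of them would lie in $\mathcal P$ and be closer to both.

After relabeling and conjugating $B$ by a diagonal sign matrix, we have $\pi=(12)(34)$ and $w_{12}=w_{21}=w_{34}=w_{43}=1$.

*Step 3: the pattern is exceptional.* A *connection* is a simple directed path from $\{1,2\}$ to $\{3,4\}$, or in the reverse direction, whose interior vertices lie in $\{5,\dots,p\}$.

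Suppose a connection and a one-arc connection in the opposite direction have opposite signs. Let $m$ equal $1$ on the diagonal, $t$ on the four arcs of $\pi$, $\eta$ on the arcs of these two connections, and $0$ elsewhere. Besides $(12)$ and $(34)$, this graph has exactly one nontrivial cycle, which is negative and meets both. Hence

$$Q(m)=(1-t^2)^2+\eta^at^b$$

for some integers $a\ge2$ and $b\ge0$. Move $(t,\eta)$ along segments through $(0,0)$, $(0,1)$, $(2,1)$ and $(2,0)$. Then go straight to $\pi$. On this last segment the first four diagonal entries equal $t-1$, so $Q=(t^2-(t-1)^2)^2>0$ for $1\le t\le2$. We have joined the identity to $\pi$, a contradiction.

Thus all connections have the same sign. By further diagonal sign conjugations, we may take this sign positive and arrange $w_{1k}=1$ for $k\ge5$. The connections starting in $\{1,2\}$ then give

$$w_{2k}=w_{k3}=w_{k4}=w_{kl}=1\qquad\text{for distinct }k,l\ge5.$$

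Those starting in $\{3,4\}$ give $w_{3k}=w_{4k}=w_{k1}=w_{k2}=\epsilon$, with $\epsilon$ independent of $k\ge5$.

If $\epsilon=1$, all off-diagonal entries of $-B$ are positive. If $\epsilon=-1$, change the signs of columns $1,2$ and rows $3,4$ of $-B$. All entries outside the positions $(i,\pi(i))$ become positive. In both cases $B$ is exceptional, a contradiction. So $\mathcal P$ is connected. ∎

## V. Conclusion

We characterized the Jacobians that can be stabilized by delays acting on scalar channels. Such delays exist exactly when real nonnegative characteristic roots can be avoided, which is a question about monotone paths for the polynomial $\det(I-\sum_\ell x_\ell A_\ell)$. With stabilizing delays, the linear iteration has mean-square error $\mathcal O(\alpha)$. Under bounded noise, the nonlinear iteration started near the root stays there for a time exponential in $1/\alpha$.

Several questions remain open. The construction gives no useful bound on the length of the delays or on the number of delay blocks. It also does not decide what one deterministic delay per channel can achieve. For a common delay, Proposition 1 excludes a sector of eigenvalues, but we have not determined the largest excluded sector.
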